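# Which terminologies make concept learning tractable? A dichotomy for $\mathcal{ALCQ}$ under closed-world semantics

Claude

*Autonomous unpublished manuscript*

**Abstract** Concept learners for description logics use the terminology of a knowledge base to restrict their search. We determine which $\mathcal{ALCQ}$ terminologies make learning tractable. We fix a TBox, a finite vocabulary and a target language such as $\mathcal{ALC}$ or $\mathcal{ALCQ}$, with numbers in unary. Examples are elements of finite models of the TBox. We identify two patterns that such models can contain. If neither occurs, a polynomial-time algorithm solves every solvable learning problem with a concept at most polynomially longer than the shortest solution, and concepts are efficiently learnable under arbitrary label noise. If one occurs, learning is at least as hard as learning Boolean formulas. It then needs superpolynomially many statistical queries of inverse-polynomial tolerance, and it is impossible in polynomial time unless RSA can be inverted efficiently. Deciding which case holds is ExpTime-complete. When both the TBox and the target language are in $\mathcal{ALC}$, the first case holds exactly if an ideal refinement operator exists. For $\mathcal{ALCQ}$ TBoxes, no property of the subsumption order distinguishes the two cases.

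**Keywords** Description logics · Concept learning · Refinement operators · PAC learning · Dichotomy theorems

## 1 Introduction and motivation

A well-engineered knowledge base has a schema, and its data conform to that schema. A learner looking for a class description should be able to profit from this. The refinement operator of Lehmann and Hitzler (2010), which underlies DL-Learner, uses class hierarchies, disjointness, domains and ranges to discard candidate concepts. Their algorithm eventually finds a solution whenever one exists in $\mathcal{ALC}$, and it prefers short ones. It has no polynomial bound on its running time.

Lehmann and Hitzler also determined which properties a refinement operator can combine. One of their stated aims was to understand how difficult concept learning is. Their main negative result is that expressive description logics have no *ideal* operator, that is, none that is finite, proper and complete. This leaves two questions open. The result is proved for the empty terminology, so it does not say what a particular schema can achieve. It also concerns the subsumption order, so it does not say what learning costs.

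Later work has established the cost in the worst case. Short concepts generalise from few examples (ten Cate et al. 2023). Finding the shortest one is NP-hard, and efficient PAC learning of $\mathcal{ALC}$ or $\mathcal{ALCQ}$ would break RSA (Funk et al. 2025, 2026). These lower bounds allow arbitrary data, and a schema may exclude the data that they use.

In this paper we classify every $\mathcal{ALCQ}$ TBox. We fix the TBox together with a finite vocabulary and a target language, and call this a *setting*. Examples are elements of finite models of the TBox, so coverage is evaluated under closed-world semantics. Numbers are written in unary. A setting is *wide* if it contains one of two patterns, called *fans* and *switches*, and *narrow* otherwise. We prove the following.

- In a narrow setting, solutions of length polynomial in the optimum can be found in polynomial time, and concepts are efficiently learnable under arbitrary label noise. In a wide setting both tasks are impossible unless RSA can be inverted efficiently. For learners guided by approximate statistics, the same boundary holds without any assumption (Theorem 1).
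- Narrowness is ExpTime-complete to decide (Theorem 2).
- For $\mathcal{ALC}$ TBoxes and $\mathcal{ALC}$ hypotheses, a setting is narrow exactly if it has an ideal refinement operator. Once the TBox can count, a narrow and a wide setting can have isomorphic subsumption orders (Theorem 3).

The positive half needs the most work. A narrow setting may have cyclic axioms, unbounded branching and exponentially many inequivalent concepts of length $n$, so enumeration is too slow. We show that only a bounded number of role paths of each length matter in any one example. Our algorithm selects the paths that matter frequently and builds a short concept from them.

Section 2 recalls description logics and Sect. 3 defines the learning tasks. Section 4 introduces fans and switches and proves the lower bounds. Section 5 constructs short separating concepts, and Sect. 6 turns them into learning algorithms. Section 7 gives the decision procedure and the connection to refinement operators. Sections 8 to 10 discuss limitations, related work and open questions.

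## 2 Description logics

$\mathcal{ALCQ}$ concepts are built from $\top$ and concept names by $\neg C$, $C\sqcap D$ and ${\ge}j\,r.C$, where $r$ is a role name and $j\ge1$. In $\mathcal{ALC}$ only $j=1$ is allowed. We write $\exists r.C$ for ${\ge}1\,r.C$, and use $\bot$, $\sqcup$, $\forall$ and $\le$ as the usual abbreviations. For a word $w=r_1\cdots r_\ell$, we write $\exists w.C$ for $\exists r_1\ldots\exists r_\ell.C$. The empty word is $\lambda$.

An interpretation $\mathcal I$ assigns sets to concept names and binary relations to role names. An element satisfies ${\ge}j\,r.C$ if it has at least $j$ $r$-successors in $C^{\mathcal I}$. A *TBox* $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$, and $\mathcal I$ is a *model* of $\mathcal T$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ for each of them. We write $C\sqsubseteq_{\mathcal T}D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ holds in all models, and $\sqsubset_{\mathcal T}$ for the strict version.

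The *length* $|C|$ counts symbols, with $|{\ge}j\,r.C|=j+1+|C|$. Treating the abbreviations as primitive would change lengths by a constant factor. The *role depth* is the nesting depth of number restrictions.

## 3 Learning under a fixed terminology

Following the configurable target language of Lehmann and Hitzler (2010, Sect. 6.3), we allow the user to hide symbols and to limit counting.

**Definition 1 (Setting)** A *setting* $(\mathcal T,\Sigma,\kappa)$ consists of an $\mathcal{ALCQ}$ TBox $\mathcal T$, a finite set $\Sigma$ of *visible* concept and role names, and a bound $\kappa\in\{1,2,\ldots\}\cup\{\infty\}$. A *target concept* uses only visible names and numbers $j\le\kappa$. The set of visible role names is $R$.

Thus $\kappa=1$ gives $\mathcal{ALC}$ and $\kappa=\infty$ gives $\mathcal{ALCQ}$. The setting is fixed except in Theorem 2, and all constants and polynomials may depend on it. There are $2^{O(n)}$ target concepts of length at most $n$.

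**Definition 2 (Learning problem)** An *example* is a finite model $\mathcal I$ of $\mathcal T$ with a distinguished element $x$, its *root*. We usually denote it by $x$ alone. A concept $C$ *covers* $x$ if $x\in C^{\mathcal I}$. A *learning problem* consists of finite sets $E^+$ and $E^-$ of examples. A *solution* is a target concept that covers all of $E^+$ and none of $E^-$.

The examples may all come from one database.

**Definition 3 (Learning guarantees)** A setting is

- *efficiently solvable* if a polynomial-time algorithm recognises unsolvable problems and otherwise returns a solution of length polynomial in the length of a shortest solution;
- *efficiently agnostically learnable* if there is an algorithm with the following guarantee for every distribution of labelled examples. Given $n,\varepsilon,\delta$, it draws $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ examples and runs in time polynomial in these parameters and the size of the sample. With probability at least $1-\delta$ it returns a target concept whose error is at most $\varepsilon$ above that of the best target concept of length at most $n$;
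- *efficiently predictable* if it is PAC learnable in polynomial time from noise-free examples, using any class of hypotheses that can be evaluated in polynomial time;
- *statistically learnable* if, under every distribution, every target concept of length at most $n$ can be learned to error $\varepsilon$ with probability at least $2/3$ from $\mathrm{poly}(n/\varepsilon)$ statistical queries of tolerance $1/\mathrm{poly}(n/\varepsilon)$.

A statistical query (Kearns 1998) names a property of labelled examples and receives its probability up to the tolerance. Estimating the accuracy of a candidate concept is one such query. The last notion puts no limit on computation time.

Each of the first two notions implies the third. For the first, this is Occam's razor (Blumer et al. 1987).

**Definition 4 (Ideal operator)** An *ideal downward refinement operator* for a setting maps every target concept $C$ to a finite set $\rho(C)$ of target concepts $D\sqsubset_{\mathcal T}C$. In addition, for every target concept $D\sqsubset_{\mathcal T}C$, repeated application of $\rho$ must lead from $C$ to a concept equivalent to $D$ under $\mathcal T$.

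The *theory* of an example is the set of target concepts that cover it. Its *profile* records its visible concept names and, for each $r\in R$ and each theory $u$, the number of its $r$-successors with theory $u$, capped at $\kappa$. A theory can be distinguished from finitely many others by a single target concept, by taking a conjunction.

**Lemma 1 (Profiles)** *Two examples have the same theory iff they have the same profile.*

*Proof* A target concept is a Boolean combination of names and restrictions ${\ge}j\,r.C$ with $j\le\kappa$, and the profile determines each of these. Conversely, suppose that the capped counts for $r$ and $u$ differ, and let $j$ be the larger one. Choose $C$ so that, among the successors of the two examples, it covers exactly those with theory $u$. Then ${\ge}j\,r.C$ distinguishes the examples. □

## 4 Analysing the structure of terminologies

### 4.1 Types and stars

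Let $\mathrm{cl}$ consist of the subconcepts of $\mathcal T$ and the visible concept names. The *type* of an element is the set of members of $\mathrm{cl}$ that it satisfies. Let $Q$ be the set of types that occur in models of $\mathcal T$. Let $N$ be one plus the sum of the numbers $j$ over all restrictions ${\ge}j\,r.C$ in $\mathrm{cl}$.

A *star* for $q\in Q$ is a finite multiset of pairs $(r,p)$, where $r$ is a role name of $\mathcal T$ or $\Sigma$ and $p\in Q$, with the following property: a restriction ${\ge}j\,r.C\in\mathrm{cl}$ belongs to $q$ iff at least $j$ members $(r,p)$ have $C\in p$. The outgoing edges of an example form a star for its type.

**Lemma 2 (Stars)**

1. *Label the elements of an interpretation with types from $Q$. Suppose that concept names are interpreted according to the labels and that the edges of each element form a star for its label. Then the interpretation is a model of $\mathcal T$ and the labels are the types.*
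2. *Every type has a star. Every star $\sigma$ for $q$ contains a multiset $\sigma_0$ with fewer than $N$ members such that all multisets between $\sigma_0$ and $\sigma$ are stars for $q$.*
3. *If a pair occurs at least $N$ times in a star, further copies may be added. If $\mathcal T$ is an $\mathcal{ALC}$ TBox, one occurrence suffices.*

*Proof* Part 1 follows by induction on the concepts in $\mathrm{cl}$, since types in $Q$ respect the Boolean connectives and the inclusions of $\mathcal T$. For part 2, keep $j$ witnesses for each ${\ge}j\,r.C\in q$. The same selection yields a star from an element of an infinite model. In part 3, every restriction to which the pair contributes is already satisfied. □

Write $q\to p$ if some star for $q$ contains a pair $(r,p)$ with $r\in R$. *Reachability* and (strongly connected) *components* refer to this graph, and every type reaches itself. A type or component is *cyclic* if it lies on or contains a cycle.

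We fix a *reference model* $\mathcal J$. For each $q$, choose a star $\sigma_q$ with at most $N$ members. If $q$ is cyclic, let $\sigma_q$ contain a visible pair that leads into the component of $q$. The domain of $\mathcal J$ is $Q\times\{1,\dots,N\}$, and $(q,i)$ is labelled $q$. If $(r,p)$ occurs $m$ times in $\sigma_q$, then $(q,i)$ has $r$-edges to $(p,1),\dots,(p,m)$.

By Lemma 2, every type has an example in $\mathcal J$. Applying this with an extra concept in $\mathrm{cl}$ shows that every concept satisfiable under $\mathcal T$ covers an example. Let $U$ be the finite set of theories that occur in $\mathcal J$.

**Definition 5 (Kinds of types)** A type is *small* if its examples have finitely many theories, and *large* otherwise. It is *stray* if one of its examples has a theory outside $U$. A pair $(r,p)$ with $r\in R$ is *unbounded at $q$* if it occurs at least $N$ times in some star for $q$. In that case we also call $q$ *unbounded*.

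An element is small or large according to its type. Let $F$ be the finite set of theories of small examples. Every large type is stray.

### 4.2 Steps and loops

**Definition 6 (Step, route, loop)** A *step* $s$ from $q$ to $p$ with role $r\in R$ is a star for $q$ with one distinguished member $(r,p)$, together with an example of the appropriate type for each other member. These examples are the *sides*. For an example $y$ of type $p$, the example $s[y]$ has a new root of type $q$ with edges to disjoint copies of $y$ and of the sides. The *profile of $s$* is the profile of this root with the edge to $y$ left out.

A *route* $c=s_1\cdots s_\ell$ is a sequence of steps in which each starts at the type where the previous one ends. Its *word* is its sequence of roles, and $c[y]=s_1[\cdots s_\ell[y]\cdots]$. The new roots and the root of $y$ form the *spine* of $c[y]$. A *loop at $q$* is a nonempty route from $q$ to $q$.

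Let $\mathfrak B$ be a finite collection of finite models. A concept *avoids* $\mathfrak B$ if its extension is empty in each of them. If the theory of $y$ does not occur in $\mathfrak B$, some target concept covers $y$ and avoids $\mathfrak B$. Such a concept marks the spine, as the next lemma shows.

**Lemma 3 (Markers)** *Let $M$ avoid $\mathfrak B$. Then $\exists v.M$ avoids $\mathfrak B$ for every word $v$. If a route $c$ has word $w$ and sides from $\mathfrak B$, then $\exists w.M$ covers $c[y]$ iff $M$ covers $y$.*

*Proof* The first claim is immediate. A path labelled $w$ from the root of $c[y]$ ends either at the root of $y$ or inside a side, which gives the second. □

**Lemma 4 (Pumping)** *Every cyclic component contains a type $p$ with the following property. Suppose that $\mathcal J\in\mathfrak B$ and that some example of type $p$ has a theory not occurring in $\mathfrak B$. Then there are examples $z_1,z_2,\ldots$ of type $p$ and target concepts $M_1,M_2,\ldots$ avoiding $\mathfrak B$ such that $M_j$ covers $z_i$ iff $i=j$. Both $z_i$ and $M_i$ have size $O(i)$ and can be constructed in time polynomial in $i$.*

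*Proof* Follow the edges of $\mathcal J$ chosen to stay in the component until an element $x$ repeats. Let $p$ be its type. The cycle through $x$ gives a loop $c$ at $p$ with sides from $\mathcal J$. Let $w$ be its word. By Lemma 1, every $c^i[x]$ has the theory of $x$.

Choose $y$ of type $p$ and a target concept $M$ that covers $y$ and avoids $\mathfrak B$. If $i$ exceeds the role depth of $M$, then $c^i[y]$ and $c^i[x]$ agree on $M$, so $M$ does not cover $c^i[y]$. Replace $y$ by the last $c^i[y]$ that $M$ covers. Now $M$ covers $z_i=c^i[y]$ only for $i=0$.

Put $M_0=M$ and $M_{j+1}=\neg M\sqcap\exists w.M_j$. These concepts avoid $\mathfrak B$. The concept $M_{j+1}$ does not cover $z_0$, and by Lemma 3 it covers $z_{i+1}$ iff $M_j$ covers $z_i$. The claim follows by induction. □

**Lemma 5 (Large types)**

1. *If $q\to p$ and $p$ is large, then $q$ is large. The same holds for stray types.*
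2. *A type is large iff it reaches a cyclic stray type, or $\kappa=\infty$ and it reaches an unbounded type.*

*Proof* 1. Fix a step $s$ from $q$ to $p$ with role $r$ and sides from $\mathcal J$. If $M$ covers $y$ and avoids $\mathcal J$, then $\exists r.M$ covers $s[y]$ and avoids $\mathcal J$. This settles stray types.

If $p$ is large, infinitely many of its theories lie outside $U$. Let $y$ and $y'$ have two different such theories, and choose $M$ as above so that it does not cover $y'$. By Lemma 3, $\exists r.M$ distinguishes $s[y]$ from $s[y']$. Hence $q$ is large.

2. If a cyclic type is stray, so is every type in its component. Lemma 4 with $\mathfrak B=\{\mathcal J\}$ then gives a large type in that component. If $\kappa=\infty$, an unbounded type is large, because a theory determines the number of $r$-successors. In both cases part 1 applies.

Conversely, a large type reaches a large type $p$ from which no other large component is reachable. If $p$ is cyclic we are done. Otherwise the visible successors of its examples all have theories in $F$. By Lemma 1, $p$ can then be large only if $\kappa=\infty$ and $p$ is unbounded. □

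### 4.3 Fans and switches

**Definition 7 (Narrow and wide settings)** A *fan* is a pair $(r,p)$ that is unbounded at some type, where $p$ is large. A *switch* consists of two loops at the same large type that have the same word but different sequences of profiles. A setting is *wide* if it has a fan or a switch, and *narrow* otherwise.

*Example 1 (Trains)* Let `Train`, `Car` and `Load` be disjoint. Let `hasCar` lead from trains to cars and `hasLoad` from cars to loads. Make all these names visible, together with finitely many attributes, and put $\kappa=\infty$. If a car carries at most three loads, only trains can be large and the setting is narrow. Without this bound some car type is large, and `hasCar` gives a fan.

*Example 2 (Two encodings of sequences)* Put $\kappa=1$ and consider

$$\mathcal T_1=\{\top\sqsubseteq{\le}1\,r.\top\sqcap{\le}1\,s.\top,\ \ \exists r.\top\equiv\neg\exists s.\top\},\qquad\Sigma_1=\{r,s\},$$
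$$\mathcal T_2=\{\top\sqsubseteq\exists r.\top\sqcap{\le}1\,r.\top\},\qquad\Sigma_2=\{r,A\}.$$

In both settings an element spells an infinite binary sequence, with roles in the first and with $A$ in the second. The first setting is narrow, because every star has one member and all steps have the empty profile. The second has a switch: a loop of length two may pass through either $A$ or $\neg A$.

**Proposition 1 (Independent concepts)** *In a wide setting there are, for every $n$, target concepts $G_1,\dots,G_n$ of length $O(n)$ and examples $e_a$ ($a\in\{0,1\}^n$) of size $O(n^2)$ such that $G_i$ covers $e_a$ iff $a_i=1$. Each can be constructed in time polynomial in $n$.*

*Proof* **Fan.** Let $(r,p)$ be unbounded at $q$, with $p$ large. Fix a star for $q$ with at least $N$ copies of $(r,p)$, and take examples from $\mathcal J$ for its members.

We first find a type $p'$ reachable from $p$, examples $z_i$ of type $p'$, and concepts $M_i$ avoiding $\mathcal J$, all of size $O(i)$, such that $M_j$ covers $z_i$ iff $i=j$. By Lemma 5 there are two cases.

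- The type $p$ reaches a cyclic component of stray types. Then Lemma 4 applies.
- We have $\kappa=\infty$, and $p$ reaches a type $p'$ at which some pair $(r',p'')$ is unbounded. Choose a constant $t$ above the size of a witnessing star and above all out-degrees in $\mathcal J$. By Lemma 2 there is an example $z_i$ of type $p'$ and size $O(i)$ with exactly $t+i$ $r'$-successors. Let $M_i$ say that there are exactly $t+i$ of them.

Take a route $c$ from $p$ to $p'$ with word $v$ and sides from $\mathcal J$. The root of $e_a$ has the fixed star and, for each $i$ with $a_i=1$, an additional $r$-edge to $c[z_i]$. This is a model by Lemma 2. By Lemma 3, $G_i=\exists r.\exists v.M_i$ has the required property.

**Switch.** Let $c_0,c_1$ be the two loops at the large type $q$. Let their word be $w$, of length $\ell$, and let the profiles of their $t$-th steps differ. Let $\mathfrak B$ contain their sides. Choose $y$ of type $q$ and $M$ covering $y$ and avoiding $\mathfrak B$. Put
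$$e_a=c_{a_1}[c_{a_2}[\cdots c_{a_n}[y]\cdots]],$$
with spine $x_0,\dots,x_{n\ell}$. Write $w^n=u_hv_h$ with $|u_h|=h$, and put $L_h=\exists v_h.M$. Then $L_h$ covers $x_h$ and avoids $\mathfrak B$.

Fix $i$ and let $h=(i-1)\ell+t-1$, so that $x_h$ is the root of the $t$-th step of $c_{a_i}$. We define a concept $H$ that detects which step this is. If the two profiles differ on a concept name, let $H$ be that name. Otherwise their capped counts differ for some role $r$ and theory $u$. Let $j$ be the larger count, let $X$ cover exactly the elements of $\mathfrak B$ with theory $u$, and put
$$H={\ge}j\,r.(X\sqcap\neg L_{h+1}).$$
At $x_h$ this restriction counts precisely the $r$-sides with theory $u$.

After negating $H$ if necessary, $H$ covers $x_h$ iff $a_i=1$. The concept $L_h\sqcap H$ avoids $\mathfrak B$, so Lemma 3 shows that $G_i=\exists u_h.(L_h\sqcap H)$ works. □

We use the following result of Kearns and Valiant (1994). If Boolean formulas are PAC learnable in polynomial time with some polynomial-time evaluable class of hypotheses, then RSA can be inverted in probabilistic polynomial time. The *RSA assumption* says that such inversion is impossible.

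**Corollary 1 (Lower bounds)** *A wide setting is not statistically learnable. Under the RSA assumption it is not efficiently predictable.*

*Proof* Let $\varphi$ be a Boolean formula of size $s$ in $n$ variables. The concept $\varphi(G_1,\dots,G_n)$ has length $O(sn)$ and covers $e_a$ iff $a$ satisfies $\varphi$. Composing a predictor with the map $a\mapsto e_a$ therefore gives a predictor for Boolean formulas. This proves the second claim.

For the first we use the parity argument of Kearns (1998) and Blum et al. (1994). Draw $a$ uniformly and write labels as $\pm1$. Each of the $2^n$ parities $\chi$ has a formula of size $O(n^2)$, and hence a target concept of length $O(n^3)$. The indicator function of a query can be written as $g(a)+yh(a)$, where $y$ is the label and $|h|\le1$.

Let the oracle answer $\mathbb E[g]$ whenever the tolerance $\tau$ permits. By Parseval's identity, $|\mathbb E[\chi h]|>\tau$ for at most $\tau^{-2}$ parities. Likewise, a hypothesis has error at most $1/4$ for at most four parities. For each choice of its random bits, a learner making $t$ queries thus succeeds on at most $t\tau^{-2}+4$ parities. Hence $t\tau^{-2}=\Omega(2^n)$. □

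## 5 Designing short separating concepts

### 5.1 Views

This subsection applies to every setting. A *trie* is a finite, nonempty, prefix-closed set $V\subseteq R^*$. For $w\in V$ put $V/w=\{v\mid wv\in V\}$. The *words* of a concept are the role sequences along its nested restrictions, including all prefixes. A concept of length $n$ has at most $n$ nonempty words, each of length at most $n$.

For an integer $1\le k\le\kappa$, a *$(V,k)$-concept* is a target concept whose words lie in $V$ and whose numbers are at most $k$.

**Definition 8 (View)** The *$(V,k)$-view* of $x$ records the visible concept names of $x$ and, for each role $r\in V$, the number of its $r$-successors with each $(V/r,k)$-view, capped at $k$.

By induction, elements with the same $(V,k)$-view agree on all $(V,k)$-concepts. For the converse, fix a finite set of target concepts, called *tests*, such that any two theories in $F$ differ on a test. Let $d$ bound their role depth, and let $k_0$, with $1\le k_0\le\kappa$, bound their numbers.

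**Definition 9 (Separator)** For $x,y$ with different $(V,k)$-views, compute $\mathrm{sep}_V(x,y)$ as follows.

1. If $x$ and $y$ differ on a visible concept name, or on a test that is a $(V,k)$-concept, return that concept or its negation, whichever covers $x$.
2. Otherwise the capped counts differ for some role $r$ and some $(V/r,k)$-view. Let $j$ be the larger count. Let $Z$ contain one representative of each $(V/r,k)$-view among the $r$-successors of $x$ and $y$, and let $z\in Z$ represent the view in question. Return
$${\ge}j\,r.\mathop{\sqcap}_{z'\in Z\setminus\{z\}}\mathrm{sep}_{V/r}(z,z')$$
or its negation, whichever covers $x$.

By induction, the conjunction covers exactly those $r$-successors of $x$ and $y$ that have the view of $z$. So $\mathrm{sep}_V(x,y)$ is a $(V,k)$-concept that covers $x$ and not $y$. Two elements therefore have the same view iff they agree on all $(V,k)$-concepts. In particular, the theory determines every view, and enlarging $V$ can only split views.

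In a given interpretation, the partition by $(V,k)$-views is computable in polynomial time, working from the longest words of $V$ to the shortest. The next lemma is the usual partition refinement argument. We write $R^{\le m}$ for the set of words of length at most $m$.

**Lemma 6 (Comparing theories)** *In a model with at most $m$ elements, equality of theories is decidable in polynomial time. It coincides with equality of $(R^{\le m},k)$-views whenever $\min(\kappa,m)\le k\le\kappa$.*

*Proof* No count exceeds $m$, so all such $k$ give the same partitions. The partition for $R^{\le i+1}$ refines the one for $R^{\le i}$ and is computed from it by a rule independent of $i$. The sequence is therefore constant from $i=m$ on. □

### 5.2 Counting views

For the rest of Sect. 5 the setting is narrow. A visible edge is *continuing* if the types of its two ends lie in the same large component. The *rank* $\mathrm{rk}(x)$ is the number of large components reachable from the type of $x$. By Lemma 5, the small elements are those of rank $0$, and their visible successors are small. A visible edge from a large element preserves the rank if it is continuing and lowers it otherwise.

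A word $w\in R^*$ is *live* in an example if some path labelled $w$ leads from the root to a large element. Prefixes of live words are live.

**Lemma 7 (Shape of examples)** *There are constants $b,K\ge1$ such that the following hold.*

1. *Every element has at most $b$ visible edges to large elements.*
2. *A route between two types of one large component has a sequence of profiles that depends only on its word and its two end types.*
3. *If an element has a continuing edge, all its other visible edges lead to small elements.*
4. *At most $K$ words of each length are live in an example.*

*Proof* Part 1 holds because there is no fan. Two routes violating part 2 would become a switch after appending a common route back to the start.

For part 3, regard the continuing edge as a step whose sides are given by the other edges. If a visible side were large, we could replace it by an example of the same type whose theory differs from those of all present sides. This would change the profile, contradicting part 2.

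By parts 1 and 3 and induction on $\ell$, at most $b^{\mathrm{rk}(x)}$ visible paths of length $\ell$ lead from $x$ to large elements. So part 4 holds with $K=b^{|Q|}$. □

**Proposition 2 (Few views)** *In a narrow setting, the number of $(V,k)$-views of examples is bounded by a polynomial in $|V|$ and $k$.*

*Proof* Let $\nu_i$ be the largest number of views that elements of rank at most $i$ have for a trie with at most $|V|$ words. Then $\nu_0\le|F|$.

Let $x$ have rank $i\ge1$. Follow continuing edges from $x$ for as long as the word read stays in the trie, which we again call $V$. Suppose that this ends at $x'$ after reading $w$. By Lemma 7(2), the word $w$ and the types of $x$ and $x'$ determine the profiles of all steps on the way. Since $k\le\kappa$, these profiles and the $(V/w,k)$-view of $x'$ determine the view of $x$, one step at a time.

Every edge of $x'$ whose role lies in $V/w$ lowers the rank. The view of $x'$ is therefore determined by its type, by the capped numbers of its small successors for each role and theory, and by a list of at most $b$ roles with views of lower rank. Hence
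$$\nu_i\le\nu_{i-1}+|Q|^2\,|V|\,(k+1)^{|R||F|}\,(|R|\,\nu_{i-1}+1)^b .$$
Ranks are bounded by the constant $|Q|$. □

### 5.3 Bounding the length of separators

The recursion in Definition 9 branches, so in general it produces exponentially long concepts. To prevent this, we give a trie $W$ a margin in which the tests can be used:
$$W^+=\{wv\mid w\in W,\ v\in R^{\le d+1}\}.$$
Note that $|W^+|=O(|W|)$.

**Proposition 3 (Short separators)** *In a narrow setting, let the words of the trie $W$ have length at most $h$, and let $k_0\le k\le\kappa$. Then the length of $\mathrm{sep}_{W^+}(x,y)$ is bounded by a polynomial in $h$ and $k$, independently of $|W|$, $x$ and $y$.*

*Proof* Each recursive call contributes $O(k)$ symbols and has at most $\beta=|F|+2b$ subcalls. It suffices to count calls.

Every call uses a trie $W^+/w$. We say that it is *inner* if $w\in W$, and *branching* if it enters case 2. If $w\notin W$, then $W^+/w\subseteq R^{\le d}$, so the call has only a constant number of descendants. It therefore suffices to count the calls that are both inner and branching.

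Give a call on $x,y$ the weight $3^{\mathrm{rk}(x)}+3^{\mathrm{rk}(y)}$.

*Claim. No branching subcall of an inner call has greater weight than that call, and at most one has equal weight.*

Consider an inner call on $x,y$ and a branching subcall on $z,z'$. The trie of the subcall contains $R^{\le d}$, so $z$ and $z'$ agree on all tests. Their theories differ, so they are not both small. There are two cases.

- One is a successor of $x$ and the other a successor of $y$. The weight does not increase, and it stays equal only if both ranks are preserved.
- Both are successors of the same element, say $x$, which must be large. If both ranks drop, the weight is at most $2\cdot3^{\mathrm{rk}(x)-1}$, which is smaller than before. Otherwise, by Lemma 7(3), one is the end of the continuing edge of $x$ and the other is small. The weight is then $3^{\mathrm{rk}(x)}+1$. This is at most the old weight, with equality only if $y$ is small.

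Suppose that the weight stays equal. If $x$ and $y$ are both large, then $z$ and $z'$ are the ends of their continuing edges. If only one of them is large, then $\{z,z'\}$ consists of the end $x'$ of its continuing edge and a small member of $Z$ that agrees with $x'$ on all tests. There is at most one such member, since two would have the same theory and hence the same view. In each case the set $\{z,z'\}$ is uniquely determined. Different subcalls have different such sets, which proves the claim.

Weights are positive integers bounded by $\omega=2\cdot3^{|Q|}$. The ancestors of an inner branching call are inner and branching. By the claim, such a call is determined by its level together with the levels and subcalls at which the weight dropped on the way to it. There are at most $(h+1)(\beta h+1)^\omega$ possibilities. □

Let $Y^+$ and $Y^-$ be disjoint sets of $(W^+,k)$-views, and let $x_\alpha$ be an example with view $\alpha$. The concept
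$$\bigsqcup_{\alpha\in Y^+}\ \mathop{\sqcap}_{\alpha'\in Y^-}\mathrm{sep}_{W^+}(x_\alpha,x_{\alpha'})\tag{1}$$
covers every example with a view in $Y^+$ and none with a view in $Y^-$. By Propositions 2 and 3, its length is polynomial in $|W|$ and $k$. It can be computed in polynomial time from $W$, $k$ and the examples $x_\alpha$.

## 6 The learning algorithm

### 6.1 Selecting role paths

If we knew the words of a short solution, (1) would solve the problem. There can be exponentially many candidate tries, however. The next lemma shows that a word may be left out wherever it is not live.

Call an example *good* for a concept $C$ and a trie $W$ if every word of $C$ that is live in the example belongs to $W$.

**Lemma 8 (Good examples)** *Let $k_0\le k\le\kappa$, and let $C$ be a target concept with numbers at most $k$. Two examples that are good for $C$ and $W$ and have the same $(W^+,k)$-view agree on $C$.*

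*Proof* Let $V$ be the trie of words of $C$. We prove the following for all $w\in V\cap W$, from longer words to shorter ones. If $x$ and $y$ are each reached by $w$ from one of the two roots and have the same $(W^+/w,k)$-view, then they have the same $(V/w,k)$-view. The case $w=\lambda$ gives the lemma.

Let $wr\in V$, and note that $wr\in W^+$. Let $z,z'$ be $r$-successors of $x$ or $y$ with the same $(W^+/wr,k)$-view. If $wr\in W$, they have the same $(V/wr,k)$-view by induction. If $wr\notin W$, then $wr$ is live in neither example, so $z$ and $z'$ are small. They agree on all tests, because $R^{\le d}\subseteq W^+/wr$. Hence they have the same theory, and again the same $(V/wr,k)$-view.

Among these successors, each $(V/wr,k)$-class is thus a union of $(W^+/wr,k)$-classes. The capped counts of the latter agree for $x$ and $y$, and so do those of the former. □

### 6.2 The full algorithm

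Algorithm 1 starts with a coarse partition of the examples and refines it. Each round adds the words that are frequently live among the pairs not yet separated. A word is live in a pair if it is live in at least one member.

> **Algorithm 1** (learning in a narrow setting)
>
> **Input:** $E^+$ and $E^-$, of total size $m\ge2$.
>
> 1. If a positive and a negative example have the same theory, report that there is no solution.
> 2. Try all target concepts of length at most $\log_2m$. If there is a solution among them, return a shortest one.
> 3. For $n=1,2,\ldots$:
>    1. Put $k=\min(\kappa,\max(n,k_0))$ and $W=\{\lambda\}$.
>    2. Repeat $\lfloor2\log_2m\rfloor+1$ times: let $P\subseteq E^+\times E^-$ be the set of pairs with equal $(W^+,k)$-views, and add to $W$ all words of length at most $n$ that are live in more than $|P|/(2n)$ pairs of $P$.
>    3. If no pair has equal $(W^+,k)$-views, return (1), where $Y^+$ and $Y^-$ are the views of $E^+$ and $E^-$.

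**Proposition 4 (Correctness and efficiency)** *In a narrow setting, Algorithm 1 runs in polynomial time. It recognises unsolvable problems, and otherwise returns a solution of length polynomial in the length $n^*$ of a shortest solution.*

*Proof* Step 1 is sound, and it takes polynomial time by Lemma 6 applied to the disjoint union of the input models. Suppose that it does not stop. By Lemma 6 and Proposition 3, applied with $W=R^{\le m}$ and $k=\min(\kappa,\max(m,k_0))$, each positive example is separated from each negative one by a concept of length $\mathrm{poly}(m)$. So a solution exists and $n^*\le\mathrm{poly}(m)$.

Step 2 examines $m^{O(1)}$ concepts. If it fails, then $\log_2m<n^*$.

In step 3, $W$ remains a trie because prefixes of live words are live. A pair has at most $2Kn$ live nonempty words of length at most $n$, and they can be listed once the types of all elements have been computed. Each round therefore adds at most $4Kn^2$ words. Thus $|W|=O(n^2\log m)$, and iteration $n$ takes time polynomial in $n$ and $m$. Any concept returned is a solution.

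It remains to show that the algorithm stops by iteration $n=n^*$. Let $C$ be a shortest solution, and consider $W$ at the end of a round. At most $n$ words of $C$ lie outside $W$, and each is live in at most $|P|/(2n)$ pairs of $P$. In at least half of these pairs, both members are therefore good for $C$ and $W$. They disagree on $C$, so by Lemma 8 their views now differ.

Each round thus at least halves $P$. Initially $|P|\le m^2$, so no pair survives all rounds. On termination $n\le n^*$ and $|W|=O((n^*)^3)$, and the length of (1) is polynomial in $n^*$. □

### 6.3 Noise and statistical queries

**Proposition 5 (Noise)** *A narrow setting is efficiently agnostically learnable and statistically learnable.*

*Proof* Put $k=\min(\kappa,\max(n,k_0))$, and let $C$ have least error among the target concepts of length at most $n$.

*Agnostic learning.* Let $W$ consist of $\lambda$ and the words of length at most $n$ that are live in more than an $\varepsilon/(3n)$ fraction of the sample. Then $|W|\le1+3Kn^2/\varepsilon$. Give each $(W^+,k)$-view in the sample its majority label, and return (1).

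All but an $\varepsilon/3$ fraction of the sample is good for $C$ and $W$. By Lemma 8, some labelling of views agrees with $C$ on all good examples. The majority labelling is at least as accurate on the sample, so its sample error exceeds that of $C$ by at most $\varepsilon/3$.

Both $C$ and the output have length at most some $L=\mathrm{poly}(n/\varepsilon)$ that does not depend on the sample. Take a sample of size $O((L+\log(1/\delta))/\varepsilon^2)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $2^{O(L)}$ concepts of length at most $L$ have sample error within $\varepsilon/3$ of their true error. The guarantee follows.

*Statistical queries.* Put $\theta=\varepsilon/(2n)$ and start with $W=\{\lambda\}$. For each $w\in W$ shorter than $n$ and each $r\in R$, ask for the probability that $wr$ is live, with tolerance $\theta/4$. Add $wr$ if the answer is at least $\theta/2$.

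This finds every word of length at most $n$ that is live with probability at least $\theta$. Every added word is live with probability at least $\theta/4$, so $|W|\le1+4Kn/\theta$. By Lemma 8, some labelling of the $(W^+,k)$-views has error at most $\varepsilon/2$ above that of $C$.

The number $t$ of views is polynomial by Proposition 2. Ask for the probability of each combination of a view and a label, with tolerance $\varepsilon/(4t)$, and give each view the label with the larger estimate. This loses at most a further $\varepsilon/2$. □

We can now combine the two sides. To state a purely combinatorial version as well, let $\pi(n)$ be the largest number of distinct coverage patterns that examples can have on a list of target concepts of total length at most $n$.

**Theorem 1 (Dichotomy)** *Fix a setting $(\mathcal T,\Sigma,\kappa)$, with finite models of $\mathcal T$ as examples and numbers in unary.*

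1. *If the setting is narrow, then $\pi$ is polynomially bounded. The setting is efficiently solvable, efficiently agnostically learnable, efficiently predictable and statistically learnable.*
2. *If the setting is wide, then $\pi(n)\ge2^{\Omega(\sqrt n)}$ and the setting is not statistically learnable. Under the RSA assumption it has none of the other three properties either.*

*Proof* Concepts of total length $n$ are $(V,\min(\kappa,n))$-concepts for a common trie $V$ with $|V|\le n+1$. Part 1 therefore follows from Propositions 2, 4 and 5. Part 2 follows from Proposition 1 and Corollary 1. In both parts we use that efficient solvability and efficient agnostic learnability each imply efficient predictability. □

## 7 Recognising narrow settings

### 7.1 A decision procedure

The set $F$ can be far too large to compute in exponential time. We work instead with the theories $U$ of the reference model, of which there are at most $|Q|$.

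**Theorem 2 (Complexity of narrowness)** *Deciding whether a given setting, with numbers in unary, is narrow is ExpTime-complete.*

*Proof* **Lower bound.** Satisfiability of $\mathcal{ALC}$ TBoxes is ExpTime-hard (Schild 1991). Given $\mathcal T$, take a fresh role $r$ and the setting $(\mathcal T,\{r\},1)$. If $\mathcal T$ has no model, there are no types and the setting is narrow. Otherwise $r$-edges can be added freely, so every type is large and there is a fan.

**Upper bound.** Concept satisfiability under $\mathcal{ALCQ}$ TBoxes is in ExpTime (Tobies 2001), so $Q$ can be computed in exponential time. Call a star *short* if it has at most $2N+1$ members. Short stars can be enumerated in exponential time. By Lemma 2 they suffice to compute the graph $\to$, the unbounded pairs and $\mathcal J$. By Lemma 6 we can compare the theories in $U$ and compute their profiles.

For $Z\subseteq Q\times U$, a *$Z$-star* is a star in which every visible member $(r,p)$ is annotated with a theory $u$ such that $(p,u)\in Z$. A *$Z$-step* is defined in the same way, but leaves one distinguished member unannotated. Each has a profile, read off from its type and annotations. The *total* of a profile is the sum of its capped counts. The profiles of theories in $U$ have total at most $N$.

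We use the following observation.

(∗) *Every $Z$-star or $Z$-step can be shrunk to a short one. If its total is at most $N$, the profile is preserved. Otherwise the total remains above $N$.*

To see this, keep the multiset $\sigma_0$ of Lemma 2, the distinguished member, and $\min(\text{total},N+1)$ members that witness the capped counts.

*Stage 1: theories in $U$.* Let $Z^*$ be the set of pairs $(p,u)\in Q\times U$ such that some example of type $p$ has theory $u$. We claim that $Z^*$ is the largest set $Z$ in which every $(p,u)$ has a short $Z$-star for $p$ with the profile of $u$.

The set $Z^*$ has this property by Lemma 1 and (∗). Conversely, given such a $Z$, build a model on $Z\times\{1,\dots,2N+1\}$ from the witnessing stars, as we built $\mathcal J$. Hidden edges lead into separate copies of $\mathcal J$. An induction on target concepts shows that $((p,u),i)$ has theory $u$, so $Z\subseteq Z^*$. Hence $Z^*$ can be computed by repeatedly deleting pairs without a witness.

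*Stage 2: stray and large types.* A type is stray iff it reaches a type with a $Z^*$-star whose profile is not that of any theory in $U$.

Such a star yields an example with a theory outside $U$ by Lemma 1, and Lemma 5(1) applies. Conversely, let $M$ cover $x$ and avoid $\mathcal J$. Unravel the example $x$ along visible roles to a depth exceeding the role depth of $M$. Replace the elements at that depth, and all hidden successors, by examples from $\mathcal J$ of the same types. The root is still covered by $M$. A deepest node of the unravelling whose theory lies outside $U$ provides the required star.

By (∗), short stars suffice for this test. Lemma 5(2) now gives the large types, and hence the fans.

*Stage 3: switches.* An *arc* is a triple $(q,r,p)$ for which there is a step from $q$ to $p$ with role $r$. For each arc fix a reference step with fewer than $N$ sides, all from $\mathcal J$. Call the arc *rigid* if all its steps have the reference profile.

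If some step of the arc has a visible side of stray type, that side can be given a theory outside $U$, so the arc is not rigid. Otherwise the profiles of its steps are exactly those of its $Z^*$-steps. By Lemma 2 and (∗), rigidity can thus be tested on short stars.

Two arcs have steps with different profiles iff one of them is not rigid or their reference profiles differ. Say that they *clash* in this case. Form the graph on $Q\times Q$ whose edges are the pairs of arcs with the same role. A switch exists iff, for some large $q$, a closed walk through $(q,q)$ uses a clashing pair. This is a reachability problem in a graph of exponential size. □

### 7.2 Relation to refinement operators

We return to the question of whether the properties of refinement operators reflect the difficulty of learning.

**Theorem 3 (Ideal operators and tractability)**

1. *A setting has an ideal downward refinement operator iff all its types are small. Every such setting is narrow.*
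2. *If $\mathcal T$ is an $\mathcal{ALC}$ TBox and $\kappa=1$, the setting is narrow iff it has an ideal downward refinement operator.*
3. *There are a narrow and a wide setting, both with $\mathcal{ALCQ}$ TBoxes and $\kappa=1$, whose target concepts modulo equivalence form isomorphic orders.*

*Proof* 1. Two target concepts are equivalent under $\mathcal T$ iff they cover the same examples, as noted in Sect. 4.1. If all types are small, there are finitely many theories and thus finitely many concepts up to equivalence. Mapping each concept to representatives of all strictly smaller classes gives an ideal operator. The setting is narrow because fans and switches require a large type.

For the converse we adapt Proposition 4 of Lehmann and Hitzler (2010). Suppose that there are infinitely many theories and that $\rho$ is ideal, with $\rho(\top)=\{C_1,\dots,C_t\}$. Choose examples $x_i$ not covered by $C_i$, and an example $x$ whose theory differs from all of theirs. Some target concept $D$ covers every $x_i$ but not $x$. Then $D\sqsubset_{\mathcal T}\top$, but no $C_i$ subsumes $D$. So no concept equivalent to $D$ can be reached from $\top$, a contradiction.

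2. Suppose that some type is large. Since $\kappa=1$, Lemma 5 gives a cyclic large type. Some star therefore contains a visible pair $(r,p)$ with $p$ large. By Lemma 2(3) this pair is unbounded, so it is a fan. Now apply part 1.

3. Take the settings of Example 2. In each, every infinite binary sequence is spelled by an element of some model. A concept depends only on a prefix of bounded length, and every prefix is definable. Both orders are thus isomorphic to the family of finite unions of sets $w\{0,1\}^\omega$, ordered by inclusion. □

## 8 Strengths and limitations of the results

**Applicability.** The classification covers all $\mathcal{ALCQ}$ TBoxes, including cyclic ones, and all choices of visible symbols. It does not cover inverse or transitive roles, role hierarchies, nominals or concrete roles. The target language always has all Boolean connectives.

**Semantics.** Examples must be models of the TBox. This suits complete data that conform to a schema. Lehmann and Hitzler define learning by open-world entailment and use a form of closed-world evaluation in part of their experiments. We make no claim about the open-world problem.

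**Readability.** The length of the concept returned is polynomial in the optimum, whatever the number and size of the examples. It need not be optimal. Length is measured without sharing of subconcepts.

**Scalability.** The degrees of the polynomials depend on the setting and can be very large. We have not implemented the algorithms. Narrowness is also a strong condition: a single visible role that the TBox leaves unconstrained makes a satisfiable setting wide.

## 9 Related work

The earlier work falls into three groups: refinement operators, the complexity of concept learning, and classification results.

Conditions for the existence of ideal operators go back to van der Laag and Nienhuys-Cheng (1994). Badea and Nienhuys-Cheng (2000) designed an operator for a description logic, and Lehmann and Hitzler (2010) analysed the combinations of properties available in expressive ones. Lehmann and Haase (2009) gave an ideal operator for $\mathcal{EL}$. Kriegel (2021) showed that chains of neighbouring $\mathcal{EL}$ concepts can have non-elementary length. These results concern operators and the order they traverse. Theorem 3 relates that order to the complexity of learning by any algorithm.

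The closest work on complexity is that of Funk et al. (2025, 2026), who also use finite interpretations as examples. They prove that size-restricted fitting is NP-complete and derive cryptographic hardness of PAC learning from Kearns and Valiant (1994). The second paper gives polynomial-time fitting algorithms that use shared subconcepts, and notes that these cannot be Occam algorithms under standard assumptions. Their bounded fitting, like that of ten Cate et al. (2023), needs few examples but has no polynomial time bound. Under the RSA assumption, Theorem 1 identifies exactly the $\mathcal{ALCQ}$ TBoxes under which the two guarantees can be combined.

Efficient learners are known for restricted languages without disjunction (Cohen and Hirsh 1994), and for $\mathcal{EL}$ with membership and equivalence queries (Funk et al. 2021). Finite characterisations by models of an ontology are studied by ten Cate et al. (2024), and open-world solvability by Funk et al. (2019). Figueira and Gorín (2010) prove exponential lower bounds on modal descriptions of elements, which is why Proposition 3 needs a structural hypothesis.

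Dalmau (1999) and ten Cate (2026) classify learnability by the Boolean functions available in hypotheses, and Bezhanishvili et al. (2026) discuss classifications of modal fragments. We classify by the background theory instead. This follows the analysis of query answering for individual ontologies by Lutz and Wolter (2017). We know of no earlier classification of this kind for efficient concept learning in $\mathcal{ALC}$ or $\mathcal{ALCQ}$.

Several of our tools have classical sources. Two loops with the same word characterise exponential ambiguity of finite automata (Weber and Seidl 1991), and related pumping arguments determine the cardinality of regular tree languages (Niwiński 1991). Corollary 1 uses a prediction-preserving reduction (Pitt and Warmuth 1990). Selecting frequent words resembles frequent pattern mining (Agrawal and Srikant 1994), and the elimination in Theorem 2 follows Pratt (1979).

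## 10 Conclusions and further work

For a fixed $\mathcal{ALCQ}$ TBox and vocabulary, with closed-world examples and unary numbers, fans and switches are the only obstacles to efficient concept learning. Without them, short solutions can be found in polynomial time, and label noise can be tolerated. With either of them, the learner faces arbitrary Boolean formulas. Ideal refinement operators mark this boundary exactly in $\mathcal{ALC}$, but the subsumption order no longer determines it once the TBox can count.

The next step is to admit more of OWL. With role hierarchies or inverse roles, one path can be addressed by exponentially many words, so Lemma 7(4) fails in its present form. Target languages without negation require a replacement for our markers and separators. It would also be useful to find narrow classes of schemas for which the polynomial bounds have small degree.
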